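\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vth}{\vartheta}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of the Negri--Zhou Theorems on Goodness-of-fit Tests for Diffusions with Shift Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Cram\'er--von Mises tests for an ergodic diffusion, whose drift is known up to a shift, are revisited. Negri and Zhou showed that both are asymptotically parameter free. Here the two theorems are deduced from one central limit theorem in a weighted $L^2$ space. Only textbook facts are used, the initial law is arbitrary, and the expansion of the maximum likelihood estimator is proved along the way. A sign in the original formulas for the limits is corrected.
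\end{abstract}

\section{Introduction}

We are concerned with testing whether the drift of an ergodic diffusion is a translate of a given function. Negri and Zhou \cite{NZ} introduced two Cram\'er--von Mises statistics for this problem, built on the local time estimator (LTE) and on the empirical distribution function (EDF), with the shift replaced by its maximum likelihood estimator (MLE). Their result is that the limit laws do not involve the shift, so that the tests are asymptotically parameter free. Our purpose is to give a simpler proof.

For independent observations from a location family the phenomenon is classical, see Darling \cite{D}. The estimator is asymptotically linear, so the empirical process with estimated parameter is, up to a negligible term, a single normalized sum. The statistic is a squared norm of that sum, and the central limit theorem in a Hilbert space requires only a second moment. We follow this route, with a stochastic integral in place of the sum.

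For diffusions, tests of simple hypotheses are treated by Kutoyants \cite{K04}, Dachian and Kutoyants \cite{DK}, and Negri and Nishiyama \cite{NN}, and uniform limit theorems by van der Vaart and van Zanten \cite{VZ}. The proof in \cite{NZ} takes the likelihood ratio theory and the moment bounds for the MLE from \cite[Theorem 2.8]{K04}, which rests on the method of Ibragimov and Has'minskii \cite{IH}. It then establishes moment bounds for a boundary term, joint finite-dimensional convergence, increment bounds and tail bounds, and repeats these steps for the EDF. Kutoyants \cite{K13} uses the same scheme for power drifts. Kleptsyna and Kutoyants \cite{KK} use the same likelihood theory for general parametric drifts.

In the proof below, one second moment bound replaces these steps. The MLE is handled by a single inequality valid on the whole parameter interval, which gives consistency, rate and linear expansion together. An exponential weight makes the EDF theorem a corollary of the LTE theorem.

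The ingredients have precedents. The two expansions in Lemmas \ref{LTE} and \ref{MLE} are known, the first one pointwise; see \cite[Theorems 4.11 and 2.8]{K04} and \cite{KK}. Lemma \ref{CLT} is the classical projection argument in a Hilbert space. Its closest statistical uses are those of Tsukuda \cite{T} for change point tests, Tsukuda and Nishiyama \cite{TN} for simple hypotheses, and Martin et al.\ \cite{MNSX} for Markov chains with estimated parameters. In Lemma \ref{MLE}, the uniform law of large numbers is of Jennrich's type \cite{J}, the control of a random field by an integral norm of its derivative is a familiar Sobolev device (see e.g.\ \cite{Y}), and the final comparison with a parabola follows Pollard \cite{P} and Sherman \cite{S}.

\section{Main Results}

Under the null hypothesis the observations satisfy
\[
\d X_t=S_*(X_t-\vth)\,\d t+\d W_t,\qquad 0\le t\le T,
\]
where $S_*$ is known and $\vth$ is an unknown point of a bounded interval $\Theta=(\alpha,\beta)$. The initial value $X_0$ is independent of the Wiener process $W$ and has any law. We assume:

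\medskip
$\mathcal A_0$. \quad $\limsup_{|x|\to\infty}\operatorname{sgn}(x)S_*(x)<0$.

\smallskip
$\mathcal A'$. \quad {\it $S_*$ is continuously differentiable and $|S_*'(x)|\le C(1+|x|^p)$ for some $C,p>0$.}

\medskip\noindent
Condition $\mathcal A'$ is a part of condition $\mathcal A$ of \cite{NZ}. The other assumptions made there need not be imposed separately, so the theorems below hold in particular under the conditions $\mathcal{ES}$, $\mathcal A_0$, $\mathcal A$ of that paper.

The invariant density is $f(x-\vth)$, where
\[
f(x)=\frac1G\exp\Big\{2\int_0^xS_*(y)\,\d y\Big\}
\]
and $G$ is the normalizing constant. Let $\xi$ have density $f$ and distribution function $F$. The Fisher information $I=\E S_*'(\xi)^2$ is positive, since by $\mathcal A_0$ the function $S_*$ is not constant.

The MLE $\hat\vth_T$ is any measurable maximizer over $[\alpha,\beta]$ of
\[
L(\theta)=\int_0^TS_*(X_t-\theta)\,\d X_t-\frac12\int_0^TS_*(X_t-\theta)^2\,\d t .
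\]
We take the version continuous in $\theta$, which It\^o's formula for a primitive of $S_*$ provides. The LTE and the EDF are
\begin{gather*}
\hat f_T(x)=\frac{|X_T-x|-|X_0-x|}{T}-\frac1T\int_0^T\operatorname{sgn}(X_t-x)\,\d X_t,\\
\hat F_T(x)=\frac1T\int_0^T\1_{\{X_t<x\}}\,\d t .
\end{gather*}
By Tanaka's formula $T\hat f_T$ is the local time of $X$. Hence $\hat f_T$ can be taken continuous with compact support, and it is the density of $\hat F_T$. The two statistics are
\[
\delta_T=T\int_\R\big(\hat f_T(x)-f(x-\hat\vth_T)\big)^2\d x,\qquad
\Delta_T=T\int_\R\big(\hat F_T(x)-F(x-\hat\vth_T)\big)^2\d x .
\]

To describe their limits, let $B$ be a two-sided Wiener process and put
\[
M(y,x)=2f(x)\frac{\1_{\{y>x\}}-F(y)}{f(y)},\qquad
H(y,x)=2\,\frac{F(y\wedge x)-F(y)F(x)}{f(y)},
\]
\begin{align}
\delta&=\int_\R\Big(\int_\R\Big[M(y,x)+\frac{S_*'(y)f'(x)}{I}\Big]\sqrt{f(y)}\,\d B(y)\Big)^2\d x,\label{delta}\\
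\Delta&=\int_\R\Big(\int_\R\Big[H(y,x)+\frac{S_*'(y)f(x)}{I}\Big]\sqrt{f(y)}\,\d B(y)\Big)^2\d x.\label{Delta}
\end{align}
The inner integrals are understood as random elements of $L^2(\R)$. Neither $\delta$ nor $\Delta$ involves $\vth$. For $\vep\in(0,1)$, let $\mathcal K_\vep$ be the class of tests whose rejection probability tends to $\vep$, as $T\to\infty$, for every $\vth\in\Theta$.

\begin{theorem}\label{T1}
Assume $\mathcal A_0$ and $\mathcal A'$. For every $\vth\in\Theta$ we have $\delta_T\Rightarrow\delta$, and the law of $\delta$ is continuous. Hence the equation $\P(\delta\ge d_\vep)=\vep$ has a solution, and the test $\psi_T=\1_{\{\delta_T>d_\vep\}}$ belongs to $\mathcal K_\vep$.
\end{theorem}

\begin{theorem}\label{T2}
Assume $\mathcal A_0$ and $\mathcal A'$. For every $\vth\in\Theta$ we have $\Delta_T\Rightarrow\Delta$, and the law of $\Delta$ is continuous. Hence the equation $\P(\Delta\ge c_\vep)=\vep$ has a solution, and the test $\Psi_T=\1_{\{\Delta_T>c_\vep\}}$ belongs to $\mathcal K_\vep$.
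\end{theorem}

The proofs occupy Sections \ref{S3} and \ref{S4}. In the arXiv version of \cite{NZ}, the brackets in \eqref{delta} and \eqref{Delta} are printed with a minus sign. Section \ref{S5} shows that the statements fail with that sign, so the correction is necessary.

\section{Proof of Theorem \ref{T1}}\label{S3}

Subtracting the true value $\vth$ from the path and from the parameter leaves $\delta_T$ and $\Delta_T$ unchanged. We may therefore assume that the true value is $0$, and that $L$ is maximized over a compact interval $D$ with $0$ in its interior. We write $S=S_*$, and $C$ denotes constants that may change from line to line. Put
\begin{gather*}
m_Th=\frac1T\int_0^Th(X_t)\,\d t,\\
N_Tg=\frac1{\sqrt T}\int_0^Tg(X_t)\,\d W_t,\qquad
Ng=\int_\R g(y)\sqrt{f(y)}\,\d B(y).
\end{gather*}

By $\mathcal A_0$ the scale function of $X$ maps onto $\R$ and the speed measure is finite. For such a diffusion the first two facts below hold for every initial law \cite[Chapter 23]{Ka}. The third is the central limit theorem for stochastic integrals \cite[Chapter 1]{K04}.
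\begin{itemize}
\item[(F1)] If $\E|h(\xi)|<\infty$, then $m_Th\to\E h(\xi)$ almost surely.
\item[(F2)] $X_T\Rightarrow\xi$.
\item[(F3)] If $g$ is real-valued and $m_Tg^2$ tends in probability to a constant $\sigma^2$, then $N_Tg\Rightarrow\mathcal N(0,\sigma^2)$.
\end{itemize}

We also use $N_Tg$ and $Ng$ when $g$ takes values in a separable Hilbert space and $\E\|g(\xi)\|^2<\infty$. These integrals are defined coordinatewise, obey the It\^o isometry, and commute with bounded linear maps. Stop the integral when $\int_0^t\|g(X_s)\|^2\d s$ exceeds $bT$ and apply Chebyshev's inequality. This gives Lenglart's bound \cite{L}
\begin{equation}\label{Leng}
\P(\|N_Tg\|>a)\le \frac b{a^2}+\P\big(m_T\|g\|^2>b\big),\qquad a,b>0 .
\end{equation}

\begin{lemma}\label{CLT}
If $\E\|g(\xi)\|^2<\infty$, then $N_Tg\Rightarrow Ng$.
\end{lemma}

\begin{proof}
Let $g_n$ be the projection of $g$ on the first $n$ vectors of an orthonormal basis. Then $b_n=\E\|(g-g_n)(\xi)\|^2\to0$, so $Ng_n\to Ng$ in mean square. For fixed $n$, (F1), (F3) and the Cram\'er--Wold device give $N_Tg_n\Rightarrow Ng_n$. By \eqref{Leng} and (F1), for each $a>0$,
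\[
\limsup_{T\to\infty}\P(\|N_Tg-N_Tg_n\|>a)\le b_n/a^2\longrightarrow0\qquad(n\to\infty).
\]
These three properties imply the claim \cite[Theorem 3.2]{B}.
\end{proof}

Choose $\gamma>0$ such that $\operatorname{sgn}(x)S(x)\le-\gamma$ outside a compact set. Since $f(x)/f(y)=\exp\{2\int_y^xS\}$ and $S$ is locally bounded,
\begin{equation}\label{tail}
f(x)\le Cf(y)\,\e^{-2\gamma|x-y|}\qquad\text{whenever $y$ lies between $0$ and $x$.}
\end{equation}
Taking $y=0$, or integrating in $x$, we get respectively
\begin{equation}\label{tail2}
f(x)\le C\e^{-2\gamma|x|},\qquad |\1_{\{y>0\}}-F(y)|\le Cf(y).
\end{equation}
We work in the separable Hilbert space
\[
\HH=\Big\{z:\ \|z\|^2=\int_\R z(x)^2\e^{\gamma|x|}\d x<\infty,\quad \int_\R z(x)\,\d x=0\Big\}.
\]
It contains $\hat f_T-f$, $f-f(\cdot-\theta)$, $f'=2Sf$ and $M(y)=M(y,\cdot)$. Moreover $\|M(y)\|\le C/f(y)$.

\begin{lemma}\label{LTE}
We have $\E\|M(\xi)\|^2<\infty$, and $\sqrt T(\hat f_T-f)=-N_TM+o_P(1)$ in $\HH$.
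\end{lemma}

\begin{proof}
If $y$ lies between $0$ and $x$, then $M(y,x)^2f(y)\le4f(x)^2/f(y)\le Cf(x)$ by \eqref{tail}. Otherwise $\1_{\{y>x\}}=\1_{\{y>0\}}$, and $|M(y,x)|\le Cf(x)$ by \eqref{tail2}. Thus
\[
\E M(\xi,x)^2\le C|x|f(x)+Cf(x)^2,
\]
which is integrable against $\e^{\gamma|x|}\d x$. This is the first claim.

Let $\varphi$ be continuous with compact support, and put
\[
g(y)=\int_\R M(y,x)\varphi(x)\,\d x=\frac2{f(y)}\int_{-\infty}^y\big(\varphi(x)-\E\varphi(\xi)\big)f(x)\,\d x .
\]
Then $g\in C^1$ and $\frac12g'+Sg=\varphi-\E\varphi(\xi)$. It\^o's formula for a primitive of $g$ gives
\[
\int_{X_0}^{X_T}g(y)\,\d y-\sqrt T\,N_Tg=T\big(m_T\varphi-\E\varphi(\xi)\big)=T\int_\R(\hat f_T-f)\varphi\,\d x .
\]
Countably many of the bounded functionals $z\mapsto\int z\varphi\,\d x$ separate the points of $\HH$. So, almost surely,
\[
\sqrt T(\hat f_T-f)=-N_TM+\frac1{\sqrt T}\int_{X_0}^{X_T}M(y)\,\d y .
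\]
The last integral is $O_P(1)$ by (F2), because $\|M(y)\|$ is locally bounded.
\end{proof}

\begin{lemma}\label{MLE}
Let $\hat u_T=\sqrt T\,\hat\vth_T$ and $\Lambda_T=N_TS'$. Then $\hat u_T=-\Lambda_T/I+o_P(1)$.
\end{lemma}

\begin{proof}
Put $q_\theta(y)=\int_0^1S'(y-s\theta)\,\d s$, so that $S(y-\theta)-S(y)=-\theta q_\theta(y)$ and $q_0=S'$. For $\theta=u/\sqrt T\in D$, substituting $\d X_t=S(X_t)\,\d t+\d W_t$ gives
\begin{equation}\label{ell}
\ell_T(u):=L(\theta)-L(0)=-u\,N_Tq_\theta-\frac{u^2}2\,m_Tq_\theta^2 .
\end{equation}
The function $q_\theta(y)$ is jointly continuous, and has a polynomial majorant in $y$ uniformly in $\theta\in D$. Hence $J(\theta)=\E q_\theta(\xi)^2$ is continuous, with $J(0)=I$. A zero of $J$ would make $S$ periodic or constant, contrary to $\mathcal A_0$. So $c=\min_DJ>0$. We show that, for some $\rho_T=o_P(1)$,
\begin{equation}\label{quad}
\Big|\ell_T(u)+u\Lambda_T+\frac{u^2}2J\Big(\frac u{\sqrt T}\Big)\Big|\le\rho_T\,(1+u^2)\qquad\text{for all }u\in\sqrt TD .
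\end{equation}

\emph{The time average in \eqref{ell}.} Let $\omega_r(y)$ be the supremum of $|q_\theta(y)^2-q_{\theta'}(y)^2|$ over $\theta,\theta'\in D$ with $|\theta-\theta'|\le r$. Apply (F1) to $\omega_r$, and to $q_\theta^2$ for $\theta$ in a finite $r$-net of $D$. Almost surely,
\[
\limsup_{T\to\infty}\,\sup_{\theta\in D}|m_Tq_\theta^2-J(\theta)|\le2\,\E\omega_r(\xi),
\]
and the right side tends to $0$ with $r$ by dominated convergence.

\emph{The stochastic integral in \eqref{ell}.} In this step $\|\cdot\|$ is the norm of the space $L^2(\R,\d v/(1+v^2))$. Let $g_T(y)$ be the element
\[
v\longmapsto\big(S'(y-v/\sqrt T)-S'(y)\big)\1_{\{v\in\sqrt TD\}}
\]
of this space, and let $h_R(y)=\sup_{T\ge R}\|g_T(y)\|^2$. The measure $\d v/(1+v^2)$ is finite, and $S'$ is continuous with a polynomial majorant. Dominated convergence therefore gives first $h_R(y)\to0$ for each $y$, and then $\E h_R(\xi)\to0$, as $R\to\infty$. By (F1), $\limsup_Tm_T\|g_T\|^2\le\E h_R(\xi)$ almost surely for every $R$. Hence $m_T\|g_T\|^2\to0$, and \eqref{Leng} yields $\|N_Tg_T\|=o_P(1)$.

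By the Cauchy--Schwarz inequality, the functional $z\mapsto\int_0^uz(v)\,\d v$ has norm at most $(|u|+|u|^3/3)^{1/2}\le1+u^2$. For $u\in\sqrt TD$ it sends $g_T(y)$ to $u\,(q_\theta(y)-S'(y))$. So \eqref{ell} becomes
\[
\ell_T(u)=-u\Lambda_T-\int_0^u(N_Tg_T)(v)\,\d v-\frac{u^2}2\,m_Tq_\theta^2 .
\]
Both sides are continuous in $u$, so almost surely this holds for all $u\in\sqrt TD$ at once. This proves \eqref{quad}, with $\rho_T=\|N_Tg_T\|+\sup_D|m_Tq_\theta^2-J(\theta)|$.

\emph{The maximizer.} By Lemma \ref{CLT}, $\Lambda_T=O_P(1)$. From \eqref{quad},
\[
0\le\ell_T(\hat u_T)\le|\hat u_T\Lambda_T|-\frac c2\,\hat u_T^2+\rho_T(1+\hat u_T^2),
\]
so $\hat u_T=O_P(1)$. The point $u_T^*=-\Lambda_T/I$ is also $O_P(1)$, and belongs to $\sqrt TD$ with probability tending to one. At both points $J(u/\sqrt T)=I+o_P(1)$. On that event \eqref{quad} therefore gives
\[
0\le\ell_T(\hat u_T)-\ell_T(u_T^*)=-\frac I2\,(\hat u_T-u_T^*)^2+o_P(1).\qedhere
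\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
As $\theta\to0$, the quotient $(f-f(\cdot-\theta))/\theta$ tends to $f'$ pointwise. It is dominated by $C(1+|x|^{p+1})\e^{-2\gamma|x|}$, so it also converges in $\HH$. By Lemma \ref{MLE},
\[
\sqrt T\big(f-f(\cdot-\hat\vth_T)\big)=\hat u_Tf'+o_P(1)=-\Lambda_Tf'/I+o_P(1).
\]
Put $K(y)=M(y)+S'(y)f'/I\in\HH$. Adding the expansion of Lemma \ref{LTE}, and then using Lemma \ref{CLT} and the symmetry of centered Gaussian laws, we obtain
\begin{equation}\label{main}
\zeta_T:=\sqrt T\big(\hat f_T-f(\cdot-\hat\vth_T)\big)=-N_TK+o_P(1)\ \Longrightarrow\ \zeta:=NK\quad\text{in }\HH .
\end{equation}
Since $\HH$ embeds continuously in $L^2(\R)$, it follows that $\delta_T=\int\zeta_T^2\,\d x\Rightarrow\int\zeta^2\,\d x=\delta$.

For every $y$ the function $K(y)$ has a jump at $x=y$, so $\E\|\zeta\|^2=\E\|K(\xi)\|^2>0$. Thus $\zeta$ is a nonzero centered Gaussian element of $L^2(\R)$. Diagonalizing its covariance gives $\delta=\sum_k\lambda_kZ_k^2$, with independent standard normal $Z_k$ and $\lambda_1>0$. The first term has no atoms and is independent of the rest, so $\delta$ has no atoms. Consequently $d_\vep$ exists and $\P(\delta_T>d_\vep)\to\vep$.
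\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}

For $z\in\HH$ put $Vz(x)=\int_{-\infty}^xz(s)\,\d s=-\int_x^\infty z(s)\,\d s$. Apply the Cauchy--Schwarz inequality to the first integral if $x\le0$, and to the second if $x>0$. This gives
\begin{equation}\label{V}
|Vz(x)|^2\le\gamma^{-1}\e^{-\gamma|x|}\,\|z\|^2 .
\end{equation}
So $V:\HH\to L^2(\R)$ is bounded. Moreover,
\[
V\zeta_T=\sqrt T\big(\hat F_T-F(\cdot-\hat\vth_T)\big),\qquad VK(y)=H(y,\cdot)+S'(y)f/I .
\]
Hence \eqref{main} yields $\Delta_T=\int(V\zeta_T)^2\d x\Rightarrow\int(V\zeta)^2\d x=\Delta$. Since $V$ is injective, the Gaussian element $V\zeta$ is nonzero. As above, $\Delta$ has no atoms, and $\P(\Delta_T>c_\vep)\to\vep$.\qed

\medskip\noindent
{\bf Remark.} By \eqref{V}, the map $V$ is also bounded for the supremum norm. So the Kolmogorov--Smirnov statistic $\sqrt T\sup_x|\hat F_T(x)-F(x-\hat\vth_T)|$ converges in law to $\sup_x|V\zeta(x)|$, which does not involve $\vth$. This is the EDF half of a remark stated without proof in \cite{NZ}.

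\section{The Sign in the Limits}\label{S5}

Let $\delta^-$ and $\Delta^-$ be given by \eqref{delta} and \eqref{Delta} with a minus sign in the brackets, as in \cite{NZ}. That sign comes from the Taylor step there, in which $f(x-\vth_0)-f(x-\hat\vth_T)$ is replaced by $-(\hat\vth_T-\vth_0)f'$ instead of $(\hat\vth_T-\vth_0)f'$. The plus sign agrees with the pointwise limit in the proof of \cite[Theorem 1]{KK}.

\begin{prop}
Under $\mathcal A_0$ and $\mathcal A'$,
\[
\E\delta^--\E\delta=\frac4I\int_\R f'(x)^2\d x>0,\qquad \E\Delta^--\E\Delta=\frac4I\int_\R f(x)^2\d x>0 .
\]
Hence, for each of the two tests, there is an $\vep$ for which the threshold computed from $\delta^-$ or $\Delta^-$ does not give asymptotic size $\vep$.
\end{prop}

\begin{proof}
Integrate by parts on each side of $x$ and use $\E S(\xi)=\frac12\int f'\,\d x=0$. We find
\[
\E\big[M(\xi,x)S'(\xi)\big]=2f(x)\int_\R\big(\1_{\{y>x\}}-F(y)\big)S'(y)\,\d y=-2f(x)S(x)=-f'(x).
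\]
Applying $V$ gives $\E[H(\xi,x)S'(\xi)]=-f(x)$. The two identities now follow from the It\^o isometry and $(a-b)^2-(a+b)^2=-4ab$. Laws with different means cannot have all their quantiles in common, so the last claim follows from Theorems \ref{T1} and \ref{T2}.
\end{proof}

\section{Example}

The sign can be checked by hand for the Ornstein--Uhlenbeck process. Here $S_*(x)=-x$, $f(x)=\pi^{-1/2}\e^{-x^2}$ and $I=1$. With probability tending to one,
\[
\hat\vth_T=\frac1T\int_0^TX_t\,\d t+\frac{X_T-X_0}T,\qquad\text{so that}\qquad \int_\R x\,\zeta_T(x)\,\d x=-\frac{X_T-X_0}{\sqrt T}.
\]
The limit process must therefore satisfy $\int x\,\zeta(x)\,\d x=0$. Now
\[
\int_\R xM(y,x)\,\d x=\int_\R xf'(x)\,\d x=-1 .
\]
Thus the kernel $M(y,x)-f'(x)$ of \eqref{delta} has this property. The kernel $M(y,x)+f'(x)$, which corresponds to $\delta^-$, would give a normal variable of variance $4$.

\end{document}
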